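# A Decidability Dichotomy for $\mathcal{ALC}$ with Strings and Arbitrary Unary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Description logics with general TBoxes can compare integers without losing decidability, although the integers lack the compactness on which the general theory of concrete domains rests. We ask how far this extends, viewing natural numbers as strings over one letter. We consider domains of strings over a finite alphabet that have the relations "$xa$ is a prefix of $y$" and finitely many further binary relations of *finite index*, for instance any that are definable in monadic second-order logic on the tree of strings. We prove that $\mathcal{ALC}$ with functional roles, path constraints and general TBoxes is decidable over every expansion of such a domain by finitely many unary predicates if and only if no such expansion existentially defines a graph with components of unbounded diameter. The predicates need not be computable. In the decidable case, each fixed expansion has an algorithm running in elementary time. This upper bound holds for a larger family of domains, which contains all N-free partial orders.

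## 1 Introduction

Concrete domains allow description logics (DLs) to compare data values attached to different objects [1]. With general TBoxes this easily leads to undecidability, and a central question is which datatypes and predicates can be supported. The standard sufficient condition, $\omega$-admissibility [19], requires compactness and so excludes the ordered integers and strings with the prefix order.

Labai, Ortiz and Šimkus [16] handled the integers with tree automata. They gave an automata-verifiable condition that is necessary for the solvability of all tree-shaped constraint systems and sufficient for the regular ones. Rabin's theorem then yields a decision procedure. Their condition is tailored to the order of $\mathbb Z$, and it does not tell us which other domains admit one.

In this paper we show that such conditions exist in great generality. They exist for every *nested* domain, that is, every domain that can be defined existentially in lists of lists of bounded nesting depth with finitely many arbitrary unary predicates (Theorem 15). One example is strings with the prefix order, the lexicographic order, longest common prefixes, and membership in any finitely many languages.

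For string domains of finite index we also prove the converse (Theorem 19). Either the domain is nested, or finitely many unary predicates allow it to simulate counters. Thus the automata-theoretic method works for every such domain that stays decidable under unary predicates. We obtain a second dichotomy for the classes of partial orders given by one forbidden finite suborder (Theorem 20).

The main difficulty is that a non-regular predicate can describe a family of trees that contains every finite depth and no infinite branch. A constraint system can force infinite depth without containing any infinite chain of prefixes, for example through a lexicographically increasing sequence of binary strings. We detect this with Ramsey theory. Well-quasi-orders then reduce arbitrary predicates to finitely many such families.

Throughout, the domain is fixed and has a finite signature, so it has only finitely many constants (singleton predicates). The algorithm, and the height of the elementary bound, depend on the domain. We do not claim to compute the algorithm from a description of the predicates.

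**Related work.** Regular approximations originate in constraint LTL [8], and were studied as an abstract property of domains, on words, in [12]. Decidability of $\mathcal{ALC}$ with integers is due to Carapelle and Turhan [5]. Tight bounds for it and related logics appear in [16, 11, 9]. Strings with the prefix order have been treated by reduction to the natural numbers [7], which gives an ExpTime bound for the DL [10]. Branching-time logics over certain classes of tree-like orders are decidable [4].

For linear time, Kartzow and Weidner [14] combine prefix and lexicographic order, and Segoufin and Toruńczyk [22] handle linear orders with unary predicates under computability assumptions. None of these works covers trees with arbitrary unary predicates. Where they give tight bounds, ours are weaker.

Our iteration is the basic iteration of Kuske and Lohrey [15]. Section 3.4 adapts ideas of Nash-Williams [20] and Laver [17]. The opposition between long paths and nested trees in Section 4 also occurs in the study of well-quasi-ordered graph classes [18].

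## 2 The $\mathcal{ALCF^P}(\mathcal D)$ description logic

A *concrete domain* $\mathcal D$ is a nonempty structure with a finite relational signature. We use the DL of [5, 16].

**Definition 1 (Syntax and semantics).** Concepts are given by
$$C ::= A \mid \neg C \mid C\sqcap C \mid \exists r.C \mid \exists r_1\cdots r_n.[\![\Theta]\!],$$
where $\Theta$ is a Boolean combination of atoms of $\mathcal D$, equalities included, over terms $S^ix$ with $x$ a register and $0\le i\le n$. Some roles are designated as functional. An interpretation gives each element $v$ a value $\beta(v,x)\in\mathcal D$ for each register $x$. An element $v_0$ satisfies $\exists r_1\cdots r_n.[\![\Theta]\!]$ if $\Theta$ holds on some $r_1\cdots r_n$-path $v_0,\dots,v_n$, with $S^ix$ read as $\beta(v_i,x)$.

We write $\mathrm{Sat}(\mathcal D)$ for concept satisfiability w.r.t. general TBoxes.

**Definition 2.** A *unary expansion* of $\mathcal D$ adds finitely many arbitrary subsets as predicates.

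- $\mathcal D$ is *robustly decidable* if $\mathrm{Sat}(\mathcal D')$ is decidable for every unary expansion $\mathcal D'$.
- A relation is *definable* in $\mathcal D$ if an existential first-order formula defines it in some unary expansion.
- $\mathcal D$ is *path-free* if each definable undirected graph on $\mathcal D$ has a finite bound on the diameters of its connected components.

We write $\preceq$ for the prefix order and $\prec$ for its strict version.

**Definition 3 (String domains).** A *string domain* has universe $\Sigma^*$ for a finite alphabet $\Sigma$. Its relations are at most binary and include $xa\preceq y$ for each $a\in\Sigma$.

Let $\rho(x,y)$ be the atomic type of $(x,y)$. Strings $x,x'\in v\Sigma^*$ are *$v$-equivalent* if $\rho(x,y)=\rho(x',y)$ for all $y\notin v\Sigma^*$. The domain has *finite index* if the number of $v$-classes is bounded independently of $v$.

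Relations given by monadic second-order (MSO) formulas on an arbitrarily labelled tree $\Sigma^*$ have finite index. Indeed, the MSO type of the subtree at $v$ with $x$ marked, at a fixed quantifier rank, determines the class of $x$. Examples are prefix rewriting and $y\in xL$ for regular $L$. The suffix relation does not have finite index when $|\Sigma|\ge2$.

**Definition 4 (Iteration).** Let $A$ be a structure with a unary predicate $O$ of *open* elements; by default all elements are open. The universe of $A^+$ is the set of nonempty words over $A$ in which every letter except possibly the last is open. Its relations are $\prec$, the *sibling* relation $ua\sim ub$, and for each relation $R$ of $A$ the *lifted* relation $\{(ua_1,\dots,ua_r)\mid \bar a\in R\}$.

Let $U_0$ be a finite set with a predicate for each element, and let $U_{h+1}=U_h^+$. A domain is *nested* if, up to isomorphism, its universe is a subset of some $U_h$, and its relations and their complements are definable in $U_h$.

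In $U_h$, negated atoms have existential positive definitions. This follows by induction: two distinct words $x,y$ are either $\prec$-comparable or have distinct sibling prefixes $p\preceq x$ and $q\preceq y$, and they are siblings exactly when the second case holds with $p=x$ and $q=y$.

**Example 1.** The lexicographic order, the longest common prefix, and their complements are definable from the relations $xa\preceq y$. By Lemma 17, the resulting domain is nested. It remains so with the relation $y\in x(\Sigma\setminus\{/\})^*$, which extends a file name within its directory. A string domain with both $y\in xa^*$ and $y\in xb^*$ is not path-free, since in their union $(ab)^n$ has distance $2n$ from $\varepsilon$.

## 3 An upper bound for nested domains

### 3.1 Abstractions and constraint networks

A *network* of width $k$ is a labelling of the full $k$-ary tree, whose vertices we call *positions*. Each position has $k$ variables, its registers. Its label is a set of atoms, equalities included, over its registers and those of its parent. The root has a dummy parent. A *solution* in $A$ assigns elements of $A$ to all variables so that all atoms hold. We increase the width by padding when needed.

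A tree is *regular* if it has finitely many distinct subtrees. A set of trees is *recognizable* if a parity automaton accepts it, or equivalently, if it is MSO-definable. Every nonempty recognizable set contains a regular tree [21]. We use two consequences:

- **(R1)** If a regular tree has an annotation with a given MSO property, it has a regular one.
- **(R2)** An inclusion between recognizable sets holds if it holds for regular trees.

**Definition 5 (Approximation).** Let $\mathcal L$ be a class of nonempty structures that map homomorphically to $A$, any two of which map to a common member of $\mathcal L$. We write $A\rightsquigarrow\mathcal L$ if there are recognizable sets $R_k$ of networks of width $k$, with automata computable in time elementary in $k$, such that

1. every network of width $k$ solvable in $A$ belongs to $R_k$, and
2. every regular network in $R_k$ is solvable in some member of $\mathcal L$.

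Each set $R_k$ constructed below has an MSO definition of elementary size whose quantifier alternation does not depend on $k$. We therefore do not discuss running times again.

**Proposition 6.** *Let $\mathcal D^\pm$ be $\mathcal D$ together with the complements of its relations and of equality. If $\mathcal D^\pm\rightsquigarrow\mathcal L$ for some $\mathcal L$, then $\mathrm{Sat}(\mathcal D)$ is decidable in elementary time.*

*Proof.* The abstraction of [5, 16] works for any domain. Unravel a model into a tree, and give each element copies of the registers of its nearest ancestors. Replace $\exists r_1\cdots r_n.[\![\Theta]\!]$ by $\exists r_1\cdots\exists r_n.B$, where the fresh concept name $B$ stands for $\Theta$ on the copies. What remains is plain $\mathcal{ALCF}$, so the tree can be pruned to bounded degree and checked by an automaton.

Label each position with the copying equalities and with literals that make each $\Theta$ agree with its $B$. This gives a recognizable set $N$ of networks, which contains a solvable one iff the input is satisfiable. By Definition 5 and Rabin's theorem, this holds iff $N\cap R_k\ne\emptyset$. ∎

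An *interpretation* $\Phi$ defines a structure on tuples of fixed length by existential positive formulas for the universe and the relations. Finite disjoint unions have predicates for their summands.

**Lemma 7.**

1. *If $A$ is finite, then $A\rightsquigarrow\{A\}$.*
2. *If $A_i\rightsquigarrow\mathcal L_i$ for $i=1,2$, then $A_1\sqcup A_2\rightsquigarrow\{L_1\sqcup L_2\mid L_i\in\mathcal L_i\}$.*
3. *If $A\rightsquigarrow\mathcal L$, then $\Phi(A)\rightsquigarrow\Phi(\mathcal L)$, with empty structures discarded.*
4. *Let $A\rightsquigarrow\mathcal L$, and let $A',\mathcal L'$ satisfy the first sentence of Definition 5. If $A'$ maps to $A$ and each member of $\mathcal L$ maps to a member of $\mathcal L'$, then $A'\rightsquigarrow\mathcal L'$.*

*Proof.* For 1, guess the solution. For 2, guess the summand of each variable and test the two resulting networks. For 3, replace variables by tuples, guess a disjunct of each defining formula, add registers for its witnesses, and test the result. On regular networks the guesses can be made regular by (R1). For 4, keep the same sets $R_k$. ∎

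### 3.2 Iteration

The *skeleton* of a tuple $\bar x$ of nonempty words is the following finite tree.

- Its *nodes* are the words $x_i$ without their last letter, closed under longest common prefixes. A *rooted* skeleton also has the node $\varepsilon$.
- Its *points* are the $x_i$ and, for nodes $m\prec n$, the prefix of $n$ of length $|m|+1$. A point $ma$ belongs to the node $m$.
- Each node $n$ except the top one hangs by an *edge* $(p,n)$ from the point $p\preceq n$ of the node directly above it.

We consider skeletons up to isomorphism, with the points $x_i$ marked.

**Definition 8 (Outline).** An *outline* of a network over $A^+$ gives each position $w$ a rooted skeleton $K_w$ for the registers of $w$ and its parent. The atoms $\prec,\sim,=$ at $w$ must hold in $K_w$, and the arguments of each lifted atom must be siblings. For each child $w'$ of $w$, the registers of $w$ must generate the same rooted subskeleton in $K_w$ and in $K_{w'}$.

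We identify these two subskeletons, and call their nodes and edges *old* at $w'$. Each node is thus born at one position and lives on a connected set of positions. A new node is *inserted* if some old node is below it. It then lies on an old edge, and its point along that edge is its *main point*. All other new nodes, including all nodes at the root position, are *fresh*. A point is *inner* if it has an edge in some $K_w$.

The *block* of a node $n$ is a network over $A$ whose variables are the points of $n$. It contains $R(\bar p)$ for each lifted atom on these points, and $O(p)$ for each inner point. Let $\kappa$ bound the size of the skeletons.

To solve the network in $L^+$ it suffices to find a solution $\lambda$ of all blocks in $L$, and a word $\mathrm{val}(n)$ of open letters for each node, such that
$$\mathrm{val}(m)\,\lambda(p)\preceq\mathrm{val}(n)\quad\text{for every edge }(p,n)\text{ with }p\text{ a point of }m.\tag{1}$$

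An *interval* of $K_w$ is a pair of nodes $(m,n)$ with $m$ strictly above $n$. Unless $n$ is fresh, there is a least interval of old nodes containing it. This is an interval at the parent position, the *predecessor* of $(m,n)$. The step from the predecessor is *strict* if the two intervals differ. We use a variant of the conditions in [8, 16]:

$(\bigstar)$ No infinite sequence of intervals, each the predecessor of the next, has infinitely many strict steps.

**Lemma 9.** *If $A\rightsquigarrow\mathcal L$, then $A^+\rightsquigarrow\{L^+\mid L\in\mathcal L\}$.*

*Proof.* We accept a network if it has an outline satisfying $(\bigstar)$ such that the union of its blocks is in $R_\kappa$. A solution in $A^+$ gives such an outline, because a strict step shortens the word between the ends of the interval.

Conversely, let the network be regular and accepted, and choose a regular outline by (R1). Its blocks have a solution $\lambda$ in some $L\in\mathcal L$. There are finitely many blocks with distinguished main point, up to isomorphism. Solving isomorphic ones alike, we may assume that a finite word $W$ lists the letters of all main points.

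There is also a bound $B$ on the number of strict steps in a sequence of intervals. Otherwise some sequence would repeat the same interval in the same subtree with a strict step in between, and iterating this segment would violate $(\bigstar)$.

The *room* of a word is the largest $r$ such that $W^r$ is a scattered subword of it. The room of an interval is that of the word between its ends. We define $\mathrm{val}$ position by position, starting with $\varepsilon$ at the top node. The edge to a fresh node receives the word $W^{r_0}$. To insert nodes on an old edge, cut its word into $2\kappa+1$ pieces of nearly equal room. Place the $i$-th inserted node just before an occurrence of its main letter in piece $2i$. This ensures (1), provided every piece has positive room.

An interval with a predecessor contains a whole piece of each old edge of that predecessor. Hence a strict step reduces room $r$ to at least $\varphi(r)$, for an unbounded nondecreasing function $\varphi$ with $\varphi(r)\le r$ that depends only on $\kappa$. Other steps preserve room, and an interval ending in a fresh node has room at least $r_0$. All rooms are therefore at least $\varphi^B(r_0)$, which suffices for large $r_0$. ∎

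### 3.3 Well-founded iteration

Let $L^{\le N}$ be the restriction of $L^+$ to words of length at most $N$. The following lemma has the longest proof, which is given in Appendix A.

**Lemma 10.** *If $A\rightsquigarrow\mathcal L$, there are recognizable sets $R'_k$, computable in elementary time, whose regular members are exactly the regular networks solvable in some $L^{\le N}$ with $L\in\mathcal L$.*

Rabin's theorem carries this from finite depth to all ordinal ranks. Let $A^{\mathrm{wf}}$ be the disjoint union of all prefix-closed substructures of $A^+$ that have no infinite $\prec$-chain.

**Lemma 11.** *If $A\rightsquigarrow\mathcal L$, then $A^{\mathrm{wf}}\rightsquigarrow\{L^{\le N}\mid L\in\mathcal L,\ N\ge1\}$.*

*Proof.* We show that $R'_k$ contains every network solvable in $A^{\mathrm{wf}}$, using two closure properties.

*Components.* A component of a network is obtained by keeping only the atoms of one connected component of its variables. If all components of $G$ are in $R'_k$, then so is $G$. The hypothesis is an MSO property, so by (R2) we may assume that $G$ is regular. Its components are then regular and have finitely many isomorphism types, so one $L^{\le N}$ solves them all.

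*Peeling.* Declare some variables of $G$ *short*, meaning of length one. Form a network $G^1$ over $A$ for the first letters, and a network $G^2$ over $A^+$ for the remainders:

- A lifted atom or equality on short variables goes to $G^1$. A sibling atom on short variables is dropped.
- An atom $x\prec y$ with only $x$ short gives $x=y$ in $G^1$.
- An atom without short variables goes to $G^2$, and its variables are equated in $G^1$.
- Each variable $x$ that is not short gives $O(x)$ in $G^1$.

No other atoms may occur. Solutions of $G^1$ in $L$ and of $G^2$ in $L^{\le N}$ combine to a solution of $G$ in $L^{\le N+1}$. By (R1) and (R2), every $G$ that has a peeling with $G^1\in R_k$ and $G^2\in R'_k$ is in $R'_k$.

Now let $G$ be solvable in a prefix-closed $T\subseteq A^+$ without infinite chains. We use induction on the ordinal rank of $T$. The solution induces a peeling with $G^1\in R_k$. Each component of $G^2$ that has atoms is solvable in some $\{x\mid ax\in T\}$, which has smaller rank. So $G^2\in R'_k$, and hence $G\in R'_k$. A network solvable in $A^{\mathrm{wf}}$ is handled componentwise. ∎

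### 3.4 Arbitrary unary predicates

We recall some standard facts about well-quasi-orders (wqos). Finite products of wqos are wqos. So is the set of finite subsets of a wqo, where $X\le Y$ means that each member of $X$ is below a member of $Y$. In a wqo, the downsets are well-founded under inclusion. Each downset consists of the elements above none of finitely many *obstructions*, and is a finite union of *ideals*, that is, nonempty directed downsets.

Let $Q$ be a quasi-order. For colourings $s,t:U_h\to Q$, write $s\le t$ if some endomorphism $f$ of $U_h$ satisfies $s(x)\le t(f(x))$ for all $x$. Finite sets $C$ of colours are ordered by equality, and we identify a $C$-colouring with the corresponding unary expansion. Writing nested words with separators makes $U_h$ MSO-definable in a tree of strings. A colouring is *regular* if it has finite range and its colour classes are regular languages. Thus (R2) applies to colourings.

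Let $M=U_h$. We call colourings of $M^+$ *trees*, with subtrees $t_u(x)=t(ux)$ for $u\in M^*$. Then $t_u\le t$, and $s\le t$ holds iff

$(\dagger)$ there are $v\in M^*$ and an endomorphism $f$ of $M$ with $s(a)\le t(vf(a))$ and $s_a\le t_{vf(a)}$ for all $a\in M$.

Moreover, $\le$ is the greatest relation with this property, since an endomorphism can be assembled top-down.

A *rule* is a regular colouring $r$ of $M$ by pairs, each consisting of a colour and either a regular tree or a symbol $*$ comparable only to itself. Let $r[t]$ be the tree whose first level has these colours and subtrees, with $t$ in place of $*$. We say that $t$ *absorbs* $r$ if $r[t]\le t$. It then absorbs every smaller rule.

A regular tree $t$ has one rule for each $u$ with $t\le t_u$. This rule maps $a$ to $(t(ua),*)$ if $t\le t_{ua}$, and to $(t(ua),t_{ua})$ otherwise. The tree $t$ has finitely many rules and absorbs them all. Each tree occurring in them has fewer distinct subtrees than $t$.

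**Lemma 12.** *If $Q$ is a wqo, the regular $Q$-colourings of $U_h$ form a wqo.*

*Proof.* For $h=0$ this is a finite product. For $M^+$, suppose there is a bad sequence, and choose one that is minimal in the numbers of distinct subtrees. By the usual minimality argument [20], the trees occurring in the rules of its members form a wqo. By induction, so do the rules, and their finite sets. Hence some member $t$ absorbs all rules of an earlier member $s$. Applying $(\dagger)$ top-down gives $s\le t$, since each $*$ provides a new copy of $t$ in which to continue. This is a contradiction. ∎

For a downset $I$ of regular $C$-colourings, let $\overline I$ be the set of all $C$-colourings $\chi$ such that every regular $s\le\chi$ is in $I$. Its regular members are exactly those of $I$.

**Lemma 13.** *$\overline I$ is MSO-definable.*

*Proof.* As $I$ has finitely many obstructions, it suffices to express $s\le\chi$ for a fixed regular $s$. We show by induction on $h$ that MSO can say that some endomorphism maps each colour class of $s$ into a given set. For $M^+$, guess for each of the finitely many subtrees $s'$ of $s$ a set of words $u$ with $s'\le\chi_u$. Verify $(\dagger)$ by relativizing the formula for $M$ to the sibling sets $vM$. ∎

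Let $A_I$ be the disjoint union of all structures in $\overline I$.

**Lemma 14.** *For every finite $C$ and every ideal $I$ of regular $C$-colourings of $U_h$, we have $A_I\rightsquigarrow I$.*

*Proof.* We use induction on $h$ and, within it, on $I$. For $h=0$, an ideal is a single finite structure. Let $I$ be an ideal of trees over $M$.

*Modes.* The finite sets of rules that are absorbed by a common member of $I$ form a downset. Decompose it into finitely many maximal ideals, and call the union of each a *mode*. A mode is a downset of rules, and each of its finite subsets is absorbed by one member of $I$. The rules of each $t\in I$ lie in a single mode.

*Patterns.* Fix a mode $\mu$, and let $F$ be the finite set of trees occurring in its obstructions. For a tree $s$, let $F(s)=\{s'\in F\mid s'\le s\}$. For each $P\subseteq F$, decompose $\{s\in I\mid F(s)\subseteq P\}$ into finitely many ideals. These ideals and $*$ are the *tags* of $\mu$.

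Let $e$ be a regular colouring of $M$ by pairs of a colour and a tag. Given a choice $\sigma(J)\in J$ for each ideal tag $J$, substitution yields a rule $e[\sigma]$. The $e$ with $e[\sigma]\in\mu$ for all $\sigma$ form a downset. Decompose it into finitely many ideals, the *patterns* of $\mu$.

Every $r\in\mu$ gives a member $e$ of a pattern. To obtain it, replace each tree $s$ in $r$ by a tag $J\ni s$ whose members $s'$ all satisfy $F(s')\subseteq F(s)$. Any obstruction below some $e[\sigma]$ would then be below $r$.

*Parses.* A *parse* of a tree $\chi$ consists of a prefix-closed set $Z\subseteq M^*$ containing $\varepsilon$, a mode and one of its patterns $\pi_u$ for each $u\in Z$, and a tag for each $ua$ with $u\in Z$. We require:

1. The colouring $a\mapsto(\chi(ua),\text{tag of }ua)$ is in $\overline{\pi_u}$.
2. We have $ua\in Z$ iff its tag is $*$ or $I$. If the tag is $*$, then $u$ and $ua$ have the same mode.
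3. If the tag of $ua$ is an ideal $J\ne I$, then $\chi_{ua}\in\overline J$.
4. No branch has infinitely many tags $I$.

Each $t\in I$ has a parse. Use the rules of $t$ at the words $u$ with $t\le t_u$, and below each tag $I$ use induction on the number of distinct subtrees. Having a parse is an MSO property by Lemma 13. By (R2), every $\chi\in\overline I$ has one.

*Assembly.* By induction, $A_\pi\rightsquigarrow\pi$ for each pattern $\pi$, and $A_J\rightsquigarrow J$ for each ideal tag $J\ne I$. Regard $A_\pi$ as a structure in the signature of tagged trees, with an empty order and a full sibling relation. To *flatten* an iteration of a structure in this signature, keep the lifted relations, but let $x$ precede $y$ if $x\prec y$ or if $x$ precedes some $z\preceq y$ in the lifted order. This is an interpretation. We build a structure $A$ in three steps:

- For each mode $\mu$, let $B_\mu$ be the flattening of $(\bigsqcup_\pi A_\pi)^+$, where $\pi$ ranges over the patterns of $\mu$ and the open elements are those tagged $*$.
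- Flatten $(\bigsqcup_\mu B_\mu)^{\mathrm{wf}}$, where the open elements are those tagged $I$.
- For each ideal tag $J\ne I$, attach a copy of $A_J$ below every element $p$ tagged $J$. Then forget the tags.

The last step is an interpretation in a disjoint union, with the new elements represented by pairs $(p,x)$. By Lemmas 7, 9 and 11, we have $A\rightsquigarrow\mathcal L$. Here a member of $\mathcal L$ is built by the same steps from choices $e_\pi\in\pi$ and $s_J\in J$, with a depth bound $N$ in the second step.

A parse maps $\chi$ homomorphically to $A$. Cut each word after its tags $I$, and read each letter in the copy of $M$ given by condition 1, until a tag $J\ne I$ leads into $A_J$. Condition 4 gives well-foundedness. Hence $A_I$ maps to $A$.

Finally, each member of $\mathcal L$ maps to a member of $I$. Take any $t_0\in I$. Given $t_i$, put $\sigma_i(I)=t_i$ and $\sigma_i(J)=s_J$. Choose $t_{\mu,i}\in I$ absorbing $e_\pi[\sigma_i]$ for all patterns $\pi$ of $\mu$, and let $t_{i+1}\in I$ be above all $t_{\mu,i}$. The structure with depth bound $i+1$ maps to $t_{i+1}$. Indeed, its part beginning in mode $\mu$ maps top-down to $t_{\mu,i}$ by $(\dagger)$: absorption provides $t_{\mu,i}$ below each tag $*$, $t_i$ below each tag $I$, and $s_J$ below each other tag $J$. Lemma 7(4) completes the proof. ∎

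### 3.5 Deciding satisfiability

**Theorem 15.** *Suppose every countable substructure of $\mathcal D$ is nested. Then, for each unary expansion $\mathcal D'$ of $\mathcal D$, $\mathrm{Sat}(\mathcal D')$ is decidable in elementary time.*

*Proof.* There are countably many inputs, and each satisfiable one has a countable model. We may thus assume that $\mathcal D'$ is countable. Then $\mathcal D'^\pm$ is interpreted in a colouring $\chi$ of some $U_h$ with finitely many colours.

The regular colourings below $\chi$ form a downset $I_\chi$, which is a finite union of ideals $I_j$. By Lemma 13 and (R2), $\overline{I_\chi}\subseteq\bigcup_j\overline{I_j}$. So $\chi\in\overline I$ for an ideal $I$ whose members all map to $\chi$. Lemmas 14 and 7(4) give $(U_h,\chi)\rightsquigarrow I$. Now apply Lemma 7(3) and Proposition 6. ∎

## 4 The dichotomy for string domains

The negative half holds for all domains.

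**Lemma 16.** *Every robustly decidable domain is path-free.*

*Proof.* Let $E$ be a definable graph whose components have unbounded diameter. Choose a root in each component, and let $d(x)$ be the distance from $x$ to its root. Then $d$ is unbounded. Add predicates for $d(x)=0$ and for the residues of $d(x)$ modulo 3. An $E$-step changes $d$ by at most one, and the residues determine the change.

Given a two-counter machine, represent its counters by the $d$-values of two registers along a functional role. Use concept names for the states and extra registers for the witnesses of $E$. Let the TBox enforce the instructions and forbid the rejecting state. If the machine accepts, the concept describing its initial configuration is satisfiable, using the values on a sufficiently long shortest path from a root. If it rejects, the concept is unsatisfiable. The accepting and the rejecting machines are recursively inseparable. ∎

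For the positive half, we use partitions of $\Sigma^*$ into *pieces* that are connected in the tree. The shortest string of a piece is its *root*.

**Lemma 17.** *Let $\mathcal P_0,\dots,\mathcal P_h$ be successively finer partitions of this kind, starting with one piece and ending with singletons. Then $\Sigma^*$ with the relations $xa\preceq y$ and these equivalences is nested.*

*Proof.* Let $U_0=\Sigma\cup\{\#\}$. To encode $v$, cut $v\#$ after each letter that leaves a piece of $\mathcal P_1$. Cut each factor likewise according to $\mathcal P_2$, and so on. The result is an element of $U_h$. Two strings are $\mathcal P_i$-equivalent iff their codes satisfy the sibling relation lifted $i-1$ times.

For letters $b\ne a$, we can define that two codes first differ in having $b$ and $a$ respectively. A common prefix is cut alike in both codes, so it suffices to ask for sibling prefixes whose last entries satisfy the same condition one level down. Now $xa\preceq y$ says that the first difference is $(\#,a)$. Complements are obtained from the other first differences, equality, and negated atoms. ∎

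We need Colcombet's factorization theorem [6] in the following form. Label the edges of the tree $\Sigma^*$ by elements of a finite monoid, and let $\sigma(u,v)$ be the product from $u$ down to $v$. Then the strings can be given *levels* in a finite set $\{1,\dots,N\}$ such that
$$\sigma(u,v)\,\sigma(v,w)=\sigma(u,v)\tag{2}$$
whenever $u\prec v\prec w$ have the same level and no string between $u$ and $w$ has a larger level.

**Lemma 18.** *Every path-free string domain $\mathcal D$ of finite index is nested.*

*Proof.* Number the $v$-classes by a fixed finite set, and write $\mathrm{cl}_v(x)$ for the class of $x$. If $u\preceq v$, then $v$-equivalent strings are $u$-equivalent. So we can label the edges by maps such that $\mathrm{cl}_u(x)=\sigma(u,v)(\mathrm{cl}_v(x))$ for all $u\preceq v\preceq x$. Fix levels satisfying (2).

*Stages.* A *stage* consists of a partition and a bounded, numbered set of *items* sitting at each string. An item sitting at $v$ stands for a string $x\succeq v$, and $v$ must be the longest prefix of $x$ in the piece of $v$. We apply $\rho$ and $\mathrm{cl}$ to items through the strings they stand for. The stage is *definable* if its equivalence is definable in $\mathcal D$, and so is each value of $\rho$ on items in a common piece, as a relation between their seats. Initially there is one piece, and each string stands for itself.

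Suppose the items are coloured with finitely many colours. A non-root string $u$ of a piece is a *good cut* if equally coloured items of the piece sitting in $u\Sigma^*$ have the same $\rho$-value with each item of the piece sitting outside $u\Sigma^*$.

*Refinement.* Split the pieces just above some good cuts, and suppose the new equivalence is definable. Keep all items. For each chosen cut $va$, and each colour of an item of the old piece sitting in $va\Sigma^*$, add an item at $v$ standing for the same string as one such item.

The new stage is definable. To evaluate $\rho$ on an added item, guess any old item of that colour below its cut in the old piece. This fails only if both arguments were added for the same cut $va$, and then the value depends on $v$ alone.

Conversely, take two items in an old piece, and let $B$ be the new piece containing the longest common prefix of their seats. Replace each item not sitting in $B$ by the item added for its colour and for the cut where its path leaves $B$. The two paths do not leave by the same cut, so $\rho$ is unchanged. This replacement is definable from the tree relations and the partitions.

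It thus suffices to reach singleton pieces by finitely many refinements. There, $\rho$ on items is given by unary predicates. Composing the replacements defines each value of $\rho$ in the structure of Lemma 17.

*Removing a level.* Assume that all non-root strings of pieces have level at most $j$, and call those of level $j$ *high*. We remove them by two refinements.

First colour each item by its class at the longest high prefix of its seat within its piece, using an extra colour if there is none. A *conflict* consists of items $\alpha,\alpha',\beta$ in one piece, with $\alpha,\alpha'$ equally coloured and $\rho(\alpha,\beta)\ne\rho(\alpha',\beta)$. Let $z'$ be the longest common prefix of the seats of $\alpha,\alpha'$, and let $z$ be that of all three seats. A cut $u$ fails to be good exactly when $z\prec u\preceq z'$ for some conflict.

At most one such $u$ per conflict is high. Suppose $u\prec u'$ both were, and let $c$ be the common colour. By (2),
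$$\mathrm{cl}_u(\alpha)=\sigma(u,u')(c)=\mathrm{cl}_u(\alpha').$$
But $\beta$ stands for a string outside $u\Sigma^*$, so it could not distinguish $\alpha$ from $\alpha'$.

Join two strings if they lie on the path from $z$ to $z'$ of a common conflict. This graph is definable, and its components are the pieces obtained by splitting at all good cuts. Since $\mathcal D$ is path-free, their diameters are bounded. Hence their equivalence is definable, and we refine. Moreover, the number of high prefixes changes by at most one along an edge of the graph. So the number $d(v)$ of high strings on the path from the root of the new piece to $v$, the root excluded, is bounded.

Now colour each item by the sequence of its classes at these high strings. Every high non-root string becomes a good cut, and we split at all of them. The new equivalence is definable: it says that two strings lie in the same piece and have the same $d$-value as their longest common prefix. All non-root strings now have level less than $j$. After $N$ rounds, all pieces are singletons. ∎

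Theorem 15 and Lemmas 16 and 18 give the dichotomy.

**Theorem 19.** *For a string domain $\mathcal D$ of finite index, the following are equivalent:*

1. *$\mathcal D$ is robustly decidable.*
2. *$\mathcal D$ is path-free.*
3. *$\mathcal D$ is nested.*
4. *For each unary expansion $\mathcal D'$, $\mathrm{Sat}(\mathcal D')$ is decidable in elementary time.*

## 5 Beyond strings

Theorem 15 also applies to dense and uncountable domains. A partial order is *$H$-free* if it has no induced copy of $H$. Let $\mathsf N$ be the four-element order whose only comparisons are $a<b$, $c<b$ and $c<d$. The $\mathsf N$-free orders include all linear orders and all tree orders, and the finite ones are exactly the series-parallel orders [23].

**Theorem 20.** *Let $H$ be a finite partial order. All $H$-free partial orders are robustly decidable iff $H$ is an induced suborder of $\mathsf N$.*

*Proof.* We first show that every countable $\mathsf N$-free order $P$ is nested. For each $x\in P$ there is a linearly ordered partition of $P$ with last class $\{x\}$, and a label $<$, $>$ or $\parallel$ on every other class, such that the label of the class of $y$ gives the relation of $y$ to all elements of later classes. For finite $P$, follow the path to $x$ in a series-parallel decomposition. The general case follows by compactness.

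Repeat this within each class other than the last, always choosing the element $x$ that comes first in a fixed enumeration of $P$. Each element receives a finite sequence of classes, and no such sequence is a prefix of another. Every countable linear order embeds in the words $(00\mid11)^*01$ ordered by first difference, so we may regard the sequences as elements of $U_2$. Colour their prefixes by the labels. The relation between two elements is then read from their distinct sibling prefixes. Thus $P$ is nested, and Theorem 15 applies.

Conversely, an order without a three-element chain or antichain has at most four elements. By inspection, if $H$ is not an induced suborder of $\mathsf N$, it contains a three-element chain, the complete bipartite order on two and two elements, a three-element antichain, or two incomparable two-element chains. The infinite zigzag omits the first two, and its comparability graph is an infinite path. The order $x+1<y$ on $\mathbb N$ omits the last two, and its incomparability graph is an infinite path. Lemma 16 applies to both. ∎

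## 6 Conclusions

Among string domains of finite index, definable long paths are the only obstacle to decidability under arbitrary unary predicates. Whenever they are absent, a regular approximation of the kind used for the integers exists.

Two questions remain. We do not know whether ExpTime suffices for every fixed nested domain. We also do not know whether path-freeness implies robust decidability for binary structures of bounded clique-width, where the tree is not part of the signature.

## Appendix A. Proof of Lemma 10

We first treat one family of finite trees, and then reduce the general case to it.

### A.1 Solutions in finite trees

Fix a nonempty finite set $S$ and a number $d$. Let $F_\ell=S\times\{0,\dots,\ell\}^d$, with predicates for the $S$-component and comparisons $<_j,\le_j$ on each coordinate $j$. Put $T_\ell=F_\ell^{\le\ell}$.

The *type* of a tuple in $T_\ell$ is its unrooted skeleton together with the atomic type of the letters at each node. It determines the atoms that the tuple satisfies. There are finitely many types of each arity, and they can be listed. A *copy* of $T_\ell$ is the image of a map $ua\mapsto f(u)f_u(a)$, where $f(u)f_u(a)\preceq f(ua)$, and each $f_u$ fixes the $S$-component and is strictly increasing on each coordinate. Such maps preserve types.

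The following is a variant of known Ramsey theorems for decorated trees; see [2].

**Claim 21.** *For every arity, every number of colours and every $\ell$, there is $\ell'$ such that each colouring of the tuples of $T_{\ell'}$ depends only on their types on some copy of $T_\ell$.*

*Proof.* Treat one type at a time, by induction on its number of nodes, with all sizes chosen sufficiently large. Consider the tuples whose top node is the root. Fix their letters at the root. The subtuples strictly below these letters have types with fewer nodes. By induction and the usual product argument, we can shrink the subtrees so that the colour is constant. Do this for every choice of letters. By the product Ramsey theorem for the $d$ coordinates, we can then shrink the alphabet at the root so that the colour does not depend on the letters.

Repeat this inside the subtrees. We obtain an arbitrarily deep tree over $F_\ell$ in which the colour depends only on the top node. Finally, a node-coloured tree of depth $\sum_i\ell_i$ contains, for some colour $i$, a copy of depth $\ell_i$ whose nodes all have colour $i$. This follows by induction, decreasing $\ell_i$ for the colour of the root. ∎

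Types can be *amalgamated*: types of $\bar x\bar y$ and $\bar x\bar z$ that agree on $\bar x$ have a joint realization. To see this, colour tuples $\bar x$ by whether they extend to the first type, and take a homogeneous copy that realizes both types.

**Lemma 22.** *There are recognizable sets, computable in elementary time, that contain all networks solvable in some $T_\ell$, and whose regular members are solvable in some $T_\ell$.*

*Proof.* A *typing* of a network of width $k$ labels each position by a type of $2k$-tuples that satisfies its atoms, with adjacent labels agreeing on the shared registers. A nonempty sequence $\theta_1\cdots\theta_i$ of types is a *cycle* if there are tuples $\bar x_0,\dots,\bar x_i=\bar x_0$ in some $T_\ell$ such that each $\bar x_{j-1}\bar x_j$ has type $\theta_j$. By amalgamation, a finite automaton recognizes cycles by tracking the type of $\bar x_0\bar x_j$.

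Accept a network if it has a typing in which every branch has a suffix that is an infinite concatenation of cycles. A solution in $T_\ell$ gives such a typing, since some tuple recurs on each branch.

Conversely, take a regular accepted network and a regular typing, presented by a finite graph. Every ultimately periodic branch can be realized in some $T_\ell$. Indeed, two of its cycle boundaries have the same phase, and we can amalgamate the cycles between them with the preceding prefix. Choose $\ell$ large enough for the finitely many branches obtained by fixing one direction at each vertex of the graph.

Consider the following game on $T_{\ell'}$. Eve chooses a tuple of the root type. Then Adam repeatedly chooses a direction, and Eve must supply the next tuple with the prescribed type. If the network has no solution in $T_{\ell'}$, Adam wins this reachability game with a positional strategy. Colour each $k$-tuple by the function that gives Adam's choice at each vertex of the graph. This is the canonization method of [3].

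For large $\ell'$, Claim 21 gives a copy of $T_\ell$ on which Adam's choice depends only on the vertex. Eve can realize the resulting branch in that copy and play forever, a contradiction. ∎

### A.2 Certificates

Let $A\rightsquigarrow\mathcal L$. We may assume that $A$ has an open element, since otherwise $A^+$ is interpreted in $A$. Let $\mathfrak B$ be a parity automaton for $R_{k'}$, with $k'$ large enough for the trees below. Its priorities are $1,\dots,d$, and a branch is accepting if its largest recurring priority is even. The *input* of a network is the first register of its dummy parent.

Given an outline, write the block of a node $n$ on the tree of positions below the birth of $n$. If $n$ is inserted, equate its main point with the input. For each other inner point $p$, add an extra child at the position where $p$ is born, copy $p$ to its first register, and put a hole below it. This hole is the *socket* of $p$. A network plugged into it has $p$ as its input.

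A *hub* is a network whose leftmost branch copies the input and asserts that it is open. Arbitrary networks hang from this branch, all with that same input. In a run on a hub, a pair $(q',c)$ *recurs* if infinitely many hanging networks are entered in state $q'$, with $c$ the largest priority seen from the root of the hub up to, but excluding, that position.

A *profile* is a pair $(q,P)$ such that some regular accepting run on a regular network enters a hub in state $q$, and all pairs in $P$ recur on that hub. Fix such a witness for each profile. The set $S$ of profiles is nonempty, and can be computed by emptiness tests.

A *certificate* for an outline consists of a profile $s(p)$ for each inner point and a run of $\mathfrak B$ on each block, up to its sockets, such that:

- all infinite branches are accepting, and the runs for fresh nodes start in the initial state;
- the state at the socket of $p$ is the first component of $s(p)$;
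- each inserted node $n$, with starting state $q_n$, has a priority $c_n$ such that $(q_n,c_n)$ belongs to the second component of the profile of its main point.

This is an annotation over a finite alphabet. Boundedly many nodes are alive at each position, and where a node dies we only check that the state accepts the tree without atoms.

From a certified outline of $G$ we derive a network $G^F$ over $F_\ell^+$. It has a variable for each inner point, and a variable $y_n$ for each node $n$, kept throughout the life of $n$. Its atoms say:

1. The inner points of $n$ are siblings of $y_n$, and $y_n$ equals the main point if $n$ is inserted.
2. We have $p\prec y_n$ for each edge $(p,n)$.
3. The last letter of $p$ has $S$-component $s(p)$.
4. Let $p$ have a socket in the block of an inserted node $n$. Let $c$ be the maximum of $c_n$ and the priorities in the block strictly above that socket. For each odd $j\ge c$ we have $p\le_j y_n$, and $p<_j y_n$ if $j=c$.

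Condition 4 describes a progress measure, as in [13]. Let $R'_k$ consist of the networks $G$ that have a certified outline for which $G^F$ is accepted in Lemma 22. This set is recognizable.

### A.3 Soundness

Let $G\in R'_k$ be regular. By (R1) and Lemma 22, choose a regular certified outline and a regular solution of $G^F$ in some $T_\ell$. Label each socket by the last letter of its point. There are finitely many blocks with their runs and these labels, and each is regular.

For each $f\in F_\ell$ we define a network $H_f$ with a run. Start with the witness hub for the profile in $f$. Take each of the finitely many labelled blocks of inserted nodes $n$ whose main point ends in $f$. Let it replace a separate hanging network whose pair is $(q_n,c_n)$. Plug $H_{f'}$ into each socket labelled $f'$. These equations define regular trees.

All branches are accepting. This is clear for a branch that eventually stays in one witness hub or one block. Any other branch passes through hubs for letters $f_1,f_2,\dots$. If its largest recurring priority $j$ were odd, condition 4 would make the $j$-th coordinates of the $f_i$ eventually nonincreasing and infinitely often decreasing, which is impossible.

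Put each $H_f$ in place of the hub in its witness. Also plug the $H_f$ into the sockets of each fresh block. We obtain finitely many regular networks accepted by $\mathfrak B$, so they are solvable in a common $L\in\mathcal L$. Let $X_f$ be the set of inputs with which $H_f$ is solvable in $L$. Then:

- Each $X_f$ is a nonempty set of open letters.
- Each fresh block has a solution that places every socket labelled $f'$ in $X_{f'}$.
- Each inserted block with main letter $f$ has such a solution for every input in $X_f$.

We now lift the solution of $G^F$ position by position, replacing each occurrence of a letter $f$ by a member of $X_f$. For a fresh node, extend the word of the point above it, if any, by such letters, and solve its block. For an inserted node, take the corresponding prefix of the word already assigned to the old node below it. The next letter of that word lies in $X_f$, where $f$ is the main letter, and we solve the block with this input. Equation (1) holds, so $G$ is solvable in $L^{\le\ell}$.

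### A.4 Completeness

Let $G$ be regular and solvable in $L^{\le N}$. A solution gives an outline and the lengths of its nodes. Subdivide the edges according to these lengths. Call the resulting places for letters, points included, *cells*, and identify them across positions along the common subskeletons. The blocks, together with the openness of the cells inside edges, form a solvable network $\Gamma$ over $A$ of bounded width.

By (R1), we can choose a regular outline and regular lengths for which $\Gamma$ passes the test for $A$. Then $\Gamma$ is still solvable. Fix a solution.

A cell is born either as a non-main point or inside the edge to a fresh node. The main point of an inserted node occupies an existing cell. We consider only the cells born as inner points or inside edges. The *kind* of such a cell is its place at birth together with the annotated subtree there. There are finitely many kinds. The kind of a cell determines the finite set of blocks whose main points occupy it, including the kinds at their sockets.

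For each kind $\tau$, let $H_\tau$ be a hub from which these blocks hang periodically, with $H_{\tau'}$ plugged into each socket of kind $\tau'$. This regular network is solvable with the value of any cell of kind $\tau$ as input, by copying the solution of $\Gamma$ top-down. Likewise, each fresh block is solvable with these hubs plugged in. Fix regular accepting runs of $\mathfrak B$ on these finitely many networks.

Going down the positions of $G$, assign an occurrence of a hub in these runs to each cell, and an occurrence of its block to each node.

- A fresh node, or a cell born inside an edge, receives the root occurrence in its own network.
- A non-main inner point receives the hub in its socket.
- An inserted node receives an occurrence of its block on the hub of its main cell whose pair of state and priority recurs. Such an occurrence exists because the block hangs there infinitely often.

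Give each cell the profile consisting of the entry state and the recurring pairs of its hub. This yields a certificate.

For odd $j$, let the $j$-th coordinate of a cell be the largest number of occurrences of priority $j$ on a downward path from the root of its hub that contains no larger priority. Set the even coordinates to $0$. These numbers are uniformly bounded, because the finitely many runs are regular and accepting. They satisfy condition 4.

Reading these letters along the subdivided skeletons, with an arbitrary last letter for $y_n$ when $n$ is fresh, solves $G^F$ in some $T_\ell$. Hence $G\in R'_k$. ∎
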